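# A short proof of the performance bound for NMPC with control updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the performance bound of Pannek and Gerdts for model predictive control with control updates and without terminal conditions. The hypotheses are a relaxed Lyapunov inequality for the nominal system, Lipschitz estimates for the stage cost and the value function, and bounds on the disturbances and on the deviation from the nominal closed loop. The bound concerns a truncated cost outside a set which is forward invariant under all disturbances, state deviations included. The proof consists of two inequalities and a telescoping sum, and it allows a lower truncation level. It gives the original estimate whenever its right-hand side is nonnegative, in particular for all initial states outside the invariant set. Two examples show that neither this sign condition nor invariance under state deviations can be dropped.

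## 1. Introduction

Model predictive control (MPC) generates a feedback by solving a finite horizon optimal control problem at each sampling instant and applying the first control value. Since the optimization takes time, it is often carried out in advance for nominal data. The result is corrected once a measurement arrives, for instance by a sensitivity update as in Zavala and Biegler (2009).

A finite horizon does not by itself give a stable closed loop. Stability can be enforced by terminal constraints and costs, see Mayne et al. (2000). It can also be deduced from a relaxed Lyapunov inequality, which yields a cost bound as well, see Lincoln and Rantzer (2006), Grüne and Rantzer (2008) and Grüne and Pannek (2009). Pannek and Gerdts (2012, Theorem 3.2) carried such a bound over to disturbed systems with an abstract control update. Pannek et al. (2013, Theorem 9) extended it by the same argument, and we know of no other proof. Bounds for other perturbation models are given by Grüne and Palma (2015) and Moldenhauer et al. (2026).

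The known proof first transfers the Lyapunov inequality to the disturbed trajectory through a chain of five inequalities. It then derives monotonicity of the value function along that trajectory to handle the truncation of the cost. Finally, it needs a lower bound on the value function at the time of entry into the invariant set.

Here, we remove all three steps. We sum along the nominal trajectory, where the hypotheses apply directly, and exchange only its last point for the disturbed one. The sum then ends at a nominal successor, where the required lower bound holds by definition. The telescoping argument and the truncated cost are those of Grüne and Rantzer (2008). Evaluating the value function at nominal states is familiar from tube-based MPC, cf. Mayne et al. (2005) and Schwenkel et al. (2019). Our proofs do not rely on any result from these papers.

The original statement needs one correction. It is asserted for all initial states, but inside the invariant set its right-hand side can be negative, and then it is false. We prove it in all remaining cases, with the notion of invariance made precise in Definition 2.2.

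Section 2 fixes the setting. Section 3 contains the performance bound, its proof and a consequence for practical stability. The two counterexamples follow in Section 4, and Section 5 concludes.

## 2. Setup and Preliminaries

Let $X$, $U$ and $W$ be metric spaces of states, controls and disturbances, and write $\|a\|_b$ for the distance between $a$ and $b$. We consider the system

$$x(n+1)=f(x(n),u(n),w(n)) \tag{1}$$

with a stage cost $\ell:X\times U\times W\to\mathbb R_0^+$ and an equilibrium $x^\star=f(x^\star,u^\star,w^\star)$.

For $z=(x,w)$, let $V_N(z)$ be the minimum of $\sum_{k=0}^N\ell(x(k),u(k),w(k))$ over the admissible controls. Here $x(0)=x$, and $w$ determines the disturbance used in the prediction. The first element of a minimizer, which is assumed to exist, defines the nominal feedback $\mu_N(z)$. As $\ell\ge0$, the infinite horizon value satisfies $0\le V_N\le V_\infty$. We abbreviate the nominal stage cost and the *nominal successor* by

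$$\ell_N(z):=\ell(x,\mu_N(z),w),\qquad z^+:=\big(f(x,\mu_N(z),w),\,w\big).$$

The control applied to the plant is an updated feedback $\bar\mu_N$. The nominal closed loop $z(n)=(x(n),w(n))$ and the disturbed closed loop $\bar z(n)=(\bar x(n),\bar w(n))$ obey

$$
\begin{aligned}
x(n+1)&=f\big(x(n),\mu_N(z(n)),w(n)\big),\\
\bar x(n+1)&=f\big(\bar x(n),\bar\mu_N(\bar z(n)),\bar w(n)\big).
\end{aligned}\tag{2}
$$

As in the proof of Pannek and Gerdts (2012), both state trajectories evolve in a set $A\subseteq X$ containing $x^\star$, on which all hypotheses are imposed.

**Assumption 2.1.** There are $\Delta x,\Delta w>0$ such that for all $n\in\mathbb N_0$

$$\|\bar x(n)\|_{x(n)}\le\Delta x,\qquad \|\bar w(n)\|_{w(n)}\le\Delta w,\qquad \|w(n+1)\|_{w(n)}\le\Delta w .$$

Pannek and Gerdts describe and use the last bound for $w$ but print it for $\bar w$. Remark 3.4(i) covers the printed version.

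The perturbations in Assumption 2.1 affect the state as well as $w$, and invariance refers to both.

**Definition 2.2.** A set $\mathcal L\subseteq A$ is *forward invariant with respect to all disturbances* if every pair of closed loops (2) satisfying Assumption 2.1 has the following property: if $x(n)\in\mathcal L$ or $\bar x(n)\in\mathcal L$, then $\bar x(k)\in\mathcal L$ for all $k>n$.

The earlier papers do not define this term formally, but their proofs use the property, even with $k\ge n$. Pannek and Gerdts (2012) apply a decrease condition that is valid outside $\mathcal L$ at $x(n)$ for as long as $\bar x(n)\notin\mathcal L$. Pannek et al. (2013) conclude from invariance that $\bar x$ lies in $\mathcal L$ from the moment $x$ enters it. Example 4.2 shows that the theorem fails if state deviations are left out of the definition.

As usual, $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_0^+$ which vanish at zero. A continuous function $\beta$ belongs to $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K_\infty$ for each $t\ge0$ and $\beta(r,t)\to0$ as $t\to\infty$ for each $r$.

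## 3. Stability

The update and the value function are subject to one-sided Lipschitz estimates.

**Assumption 3.1.** There are $L_\ell,L_J\ge0$ such that

$$\ell(\bar x,\bar\mu_N(\bar z),\bar w)\le\ell_N(z)+L_\ell\big(\|\bar x\|_x+\|\bar w\|_w\big),\tag{3}$$

$$V_N(\bar z)\le V_N(z)+L_J\big(\|\bar x\|_x+\|\bar w\|_w\big)\tag{4}$$

for all $z=(x,w)$ and $\bar z=(\bar x,\bar w)$ in $A\times W$ with $\|\bar x\|_x\le\Delta x$ and $\|\bar w\|_w\le\Delta w$.

Assumption 3.1 of Pannek and Gerdts (2012) implies this with the same constants. It contains the two-sided form of (3), and the two-sided form of (4) with the open loop cost of the updated control in place of $V_N(\bar z)$. Setting $z=\bar z$ there shows that this cost equals $V_N(\bar z)$.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $\alpha\in(0,1)$ satisfy*

$$V_N(z)-V_N(z^+)\ge\alpha\,\ell_N(z)\qquad\text{for all } z\in A\times W.\tag{5}$$

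*Choose*

$$\varepsilon\ge L_\ell(\Delta x+\Delta w)+\rho/\alpha,\qquad\text{where }\ \rho:=L_J(\Delta x+2\Delta w).\tag{6}$$

*Let $\mathcal L\subseteq A$ be forward invariant in the sense of Definition 2.2 and such that*

$$V_N(z)-V_N(z^+)\ge\alpha\varepsilon\qquad\text{for all } z\in S:=(A\setminus\mathcal L)\times W.\tag{7}$$

*Set $\sigma:=\inf_{z\in S}V_N(z^+)$ and*

$$\bar\ell(x,u,w):=\begin{cases}\max\{\ell(x,u,w)-\varepsilon,0\},&x\in A\setminus\mathcal L,\\ 0,&x\in\mathcal L.\end{cases}$$

*Then the modified closed loop cost $\bar V:=\sum_{n=0}^\infty\bar\ell\big(\bar x(n),\bar\mu_N(\bar z(n)),\bar w(n)\big)$ satisfies*

$$\alpha\bar V\le\max\{V_N(\bar z(0))-\sigma,\,0\}\tag{8}$$

*for all $\bar x(0)\in A$. Consequently,*

$$\alpha\bar V\le V_N(\bar z(0))-\sigma\le V_\infty(\bar z(0))-\sigma\tag{9}$$

*holds whenever $V_N(\bar z(0))\ge\sigma$, and in particular for all $\bar x(0)\in A\setminus\mathcal L$.*

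**Proof.** Let $c_n$ be the $n$-th term of $\bar V$. It vanishes if $\bar x(n)\in\mathcal L$, so it suffices to bound $c_0+\dots+c_m$ for each $m$ with $\bar x(m)\notin\mathcal L$. Put

$$y_n:=z(n)\quad(0\le n<m),\qquad y_m:=\bar z(m).$$

By invariance of $\mathcal L$, all these points lie in $S$.

By (3) and (6), the disturbed stage cost at time $n\le m$, reduced by $\varepsilon$, is at most $\ell_N(y_n)-\rho/\alpha$. Also $0\le\varepsilon-\rho/\alpha$. Hence (5) and (7) give

$$\alpha c_n\le\alpha\max\{\ell_N(y_n),\varepsilon\}-\rho\le V_N(y_n)-\rho-V_N(y_n^+).\tag{10}$$

By (4), passing from $y_{n-1}^+=(x(n),w(n-1))$ to $z(n)$ raises $V_N$ by at most $L_J\Delta w$. Passing between $z(n)$ and $\bar z(n)$ raises it by at most $L_J(\Delta x+\Delta w)$. With the convention $y_{-1}^+:=\bar z(0)$, we therefore have

$$V_N(y_n)-\rho\le V_N(y_{n-1}^+),\qquad 0\le n\le m.\tag{11}$$

Inserting (11) into (10) and summing yields

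$$\alpha\sum_{n=0}^m c_n\le V_N(\bar z(0))-V_N(y_m^+)\le V_N(\bar z(0))-\sigma .$$

This proves (8). The remaining claims follow from $V_N\le V_\infty$ and from $V_N(z)\ge V_N(z^+)\ge\sigma$ on $S$. $\square$

Pannek and Gerdts require (6) with $L_J(2\Delta x+3\Delta w)$ in place of $\rho$, so every $\varepsilon$ they allow is allowed here. They take $\mathcal L$ to be the minimal invariant set which contains $x^\star$ and satisfies (7), which is one possible choice above. Their conclusion is (9). Since $\bar V\ge0$, it cannot hold if $V_N(\bar z(0))<\sigma$, and Theorem 3.2 gives it in every other case.

Estimate (11) also yields practical asymptotic stability. Unlike Pannek and Gerdts (2012, Theorem 3.3), we state this for $\mathcal K_\infty$ bounds and bounded initial disturbances.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that $x^\star\in\mathcal L$ and $\eta:=\alpha\varepsilon-\rho>0$; the latter is automatic if $L_\ell>0$. Let $\alpha_1,\alpha_2\in\mathcal K_\infty$ satisfy*

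$$\alpha_1(\|x\|_{x^\star}+\|w\|_{w^\star})\le V_N(x,w)\le\alpha_2(\|x\|_{x^\star}+\|w\|_{w^\star})\qquad\text{on }S.$$

*Then for each $R\ge0$ there is $\beta\in\mathcal{KL}$ such that*

$$\|\bar x(m)\|_{x^\star}\le\beta(\|\bar x(0)\|_{x^\star},m)$$

*whenever $\|\bar w(0)\|_{w^\star}\le R$ and $\bar x(m)\notin\mathcal L$.*

**Proof.** By invariance, $\bar x(0)\notin\mathcal L$. So (7) gives $V_N(\bar x(0),w)\ge\alpha\varepsilon>\rho$ for every $w\in W$. Taking $w=w^\star$ shows that $r:=\|\bar x(0)\|_{x^\star}$ is at least $r_0:=\alpha_2^{-1}(\alpha\varepsilon)>0$.

By (7) and (11), $V_N(y_{n+1})\le V_N(y_n)-\eta$ for $n<m$, and $V_N(y_0)\le V_N(\bar z(0))+\rho\le2V_N(\bar z(0))$. With $a(r):=2\alpha_2\big((1+R/r_0)r\big)$ we obtain

$$\alpha_1(\|\bar x(m)\|_{x^\star})\le V_N(y_m)\le a(r)-m\eta\le\frac{a(r)^2}{a(r)+m\eta}.$$

Thus we may take $\beta(r,t):=\alpha_1^{-1}\big(a(r)^2/(a(r)+t\eta)\big)$ for $r>0$ and $\beta(0,t):=0$. $\square$

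**Remark 3.4.** The proof of Theorem 3.2 also covers the following variants.

(i) Suppose the last bound in Assumption 2.1 holds for $\bar w$ instead of $w$. Applying (4) along $w(n-1),\bar w(n-1),\bar w(n),w(n)$ gives (11) with $\rho=L_J(\Delta x+3\Delta w)$. This still admits every $\varepsilon$ allowed by Pannek and Gerdts.

(ii) Suppose Definition 2.2 holds with $k\ge n$, as in the earlier proofs. Then $z(m)\in S$, so we may take $y_m=z(m)$, and $\rho=L_J(\Delta x+\Delta w)$ suffices. In this case (3) is needed only for the pairs $z(n),\bar z(n)$. The applied control may then depend on $z(n)$ as well as on $\bar z(n)$, as a sensitivity update does.

(iii) Suppose constants $S_\ell,S_V\ge0$ are added to the right-hand sides of (3) and (4), as in Pannek et al. (2013). It suffices to replace $\rho$ by $\rho+2S_V$ and to add $S_\ell$ to the lower bound on $\varepsilon$.

## 4. Examples

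The first example shows that (9) can fail inside $\mathcal L$ under the original hypotheses.

**Example 4.1.** Let $X=A=\mathbb R$, $U=W=\{0\}$, $f(x,u,w)=x/2$ and $\ell(x,u,w)=|x|$. Then $V_N(x,0)=\gamma|x|$ with $\gamma=2-2^{-N}$. The two-sided Lipschitz estimates hold with $L_\ell=1$ and $L_J=\gamma$, and (5) holds with $\alpha=1/2$.

Take any $\varepsilon$ allowed by Pannek and Gerdts, so that $r:=\varepsilon/\gamma\ge\Delta x$. The inequality in (7) holds exactly for $|x|\ge r$. The interval $(-r,r)$ is invariant in the sense of Definition 2.2, because $(r+\Delta x)/2\le r$. It is therefore the minimal set $\mathcal L$, and $\sigma=\varepsilon/2$. For $x(0)=\bar x(0)=0$, estimate (9) would read $0\le-\varepsilon/2$.

The second example shows that (9) can fail outside $\mathcal L$ if invariance only means $f(\mathcal L\times U\times W)\subseteq\mathcal L$.

**Example 4.2.** Let $M=500$, $U=\{0,1\}$, $W=\{0,\dots,M\}\subset\mathbb R$ and

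$$X=A=\{p_0,\dots,p_M,\;q_0,\dots,q_M,\;s,\;t,\;x^\star\}.$$

The distance between $p_k$ and $q_k$ is $1$, and all other distances between distinct states are $2$. Take $N=2$ and $\Delta x=\Delta w=1$, and keep $w$ constant in the prediction. Call $k$ *critical* if $k=w\le M-2$.

The first three columns of the table define $f$ and $\ell$. The control matters only in the second row, where both values are optimal. We choose $\mu_2\equiv1$ and $\bar\mu_2\equiv0$.

| state | successor | $\ell$ | $V_2(z)$ | $V_2(z)-V_2(z^+)$ |
|---|---|---|---|---|
| $p_k$, $k$ critical | $p_{k+1}$ | $11$ | $w+33$ | $1$ |
| $q_k$, $k$ critical | $q_{k+1}$ if $u=0$; $s$ if $u=1$ | $11$ | $w+33$ | $11$ |
| $p_k$ or $q_k$, $k<M$ not critical | $p_M$ or $q_M$, respectively | $11$ | $w+32$ | $11$ |
| $p_M$ or $q_M$ | $t$ | $w+11$ | $w+21$ | $w+11$ |
| $s$ | $x^\star$ | $w+22$ | $w+22$ | $w+22$ |
| $t$ | $x^\star$ | $10$ | $10$ | $10$ |
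| $x^\star$ | $x^\star$ | $0$ | $0$ | $0$ |

The two-sided Lipschitz estimates hold with $L_\ell=1$ and $L_J=2$, and (5) holds with $\alpha=1/11$. The threshold of Pannek and Gerdts is $\varepsilon=112$, so $10<\alpha\varepsilon<11$. The smallest set which satisfies (7) and is closed under $f$ is therefore $\mathcal L=\{p_0,\dots,p_M,t,x^\star\}$.

Let $w(n)=\bar w(n)=\min\{n,M\}$, $x(0)=p_0$ and $\bar x(0)=q_0\notin\mathcal L$. Then $x(n)=p_n$ and $\bar x(n)=q_n$ for $n\le M$, and the two trajectories coincide afterwards. Hence Assumption 2.1 holds. However, the term $n=M$ alone gives

$$\alpha\bar V\ge\frac{M+11-112}{11}>36>33\ge V_2(q_0,0)-\sigma .$$

## 5. Conclusions and Outlook

Under the nominal decrease conditions, the Lipschitz estimates and invariance under all bounded disturbances, the bound of Pannek and Gerdts follows from (10) and (11) whenever its right-hand side is nonnegative. No Lyapunov inequality for the disturbed closed loop is needed.

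Like the original proof, ours assumes that the disturbed trajectory stays within $\Delta x$ of the nominal one. Verifying this for a particular update law is a separate question.
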